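# On the largest step sizes in a viscosity algorithm for common fixed point and generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a relaxed viscosity algorithm in a Hilbert space. A forward step of length $r_n$ for an $\alpha$-inverse-strongly monotone mapping is followed by $m$ equilibrium resolvents and by a $W$-mapping with first weight $\gamma_1$. We assume that a common solution exists, that the viscosity coefficients satisfy the usual conditions, that the weight of the current iterate stays in $[a,b]\subset(0,1)$, and that $r_n\in[c,d]\subset(0,\infty)$ with $r_{n+1}-r_n\to0$. If the resolvents are proximal mappings, we prove strong convergence whenever
$$\Big(1-\frac{2\alpha}{d}\Big)\Big(\frac{\gamma_1}{1-\gamma_1}+\max\Big\{m,\frac1a\Big\}\Big)<1 .$$
For general resolvents, the calculus of averaged mappings gives this condition with the sum $m+1/a$ in place of the maximum. Neither bound on $d$ can be increased within its class. For $m=1$, the improved theorem fails for every bifunction whose resolvent is not a proximal mapping.

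**MSC:** 47H05; 47H09; 47J25

**Keywords:** equilibrium problem; $W$-mapping; proximal mapping; step size; viscosity approximation

## 1 Introduction and preliminaries

Many algorithms seek a solution of an equilibrium problem which is also fixed by a family of nonexpansive mappings. The algorithm of Song [1] does so by combining a forward step, a resolvent, a $W$-mapping and a relaxation, with a viscosity term [2] that makes the convergence strong. Its step sizes stay below twice the constant of inverse-strong monotonicity, whatever the other parameters are. The same restriction appears in earlier work [3] and in recent work on $W$-mappings [4].

In this paper we determine how large the steps may be. The answer depends on the relaxation, on the first weight of the $W$-mapping, and on whether the resolvent is a proximal mapping.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\operatorname{Fix}(S)$ is the fixed point set of $S$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
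$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
For a bifunction $F:C\times C\to\mathbb R$, let $EP(F,A)$ be the set of $z\in C$ with $F(z,y)+\langle Az,y-z\rangle\ge0$ for all $y\in C$, and put $EP(F)=EP(F,0)$. We use the standard conditions, for $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for $r>0$ and $x\in H$ there is exactly one $z=T_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$; see [5, 6]. Thus $T_r=(I+rB_F)^{-1}$, where
$$B_Fz=\{w\in H: F(z,y)\ge\langle w,y-z\rangle\ \text{ for all }y\in C\}$$
for $z\in C$, and $B_Fz=\emptyset$ otherwise. The operator $B_F$ is monotone by (A2) and maximal by Minty's theorem.

We say that $F$ is *of potential type* if $B_F=\partial h$ for a proper lower semicontinuous convex function $h$ on $H$. This means that $T_r$ is the proximal mapping of $rh$. By Rockafellar's theorem [7], $F$ is of potential type if $\sum_{i=1}^kF(z_i,z_{i+1})\le0$ whenever $z_{k+1}=z_1$. In particular this holds for $F=0$ and for $F(x,y)=h(y)-h(x)$, the two bifunctions used in the applications of [1].

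Let $S_i:C\to C$ be nonexpansive and let $0<\gamma_i\le l<1$ for $i\ge1$. The $W$-mappings of [8] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$
We allow several bifunctions and make the following hypothesis.

**(H)** For $1\le j\le m$, the set $C_j\subset C$ is nonempty, closed and convex, and $F_j:C_j\times C_j\to\mathbb R$ satisfies (A1)–(A4) and has resolvents $T^j_r$. The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, $f:C\to C$ is a contraction with constant $\kappa<1$, the $W_n$ are as above, and
$$\Omega:=\bigcap_{i\ge1}\operatorname{Fix}(S_i)\cap EP(F_1,A)\cap\bigcap_{j=2}^mEP(F_j)\neq\emptyset .$$

The set $\Omega$ is closed and convex, since it is an intersection of fixed point sets of nonexpansive mappings. Starting from $x_1\in C$, consider
$$\begin{cases}y_n=T^m_{r_n}\cdots T^1_{r_n}(x_n-r_nAx_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)y_n\big).\end{cases}\tag{1.1}$$
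For $m=1$ and $C_1=C$, this is the algorithm of [1]. If $a$ is a lower bound for $\{\beta_n\}$, put
$$\chi_1=\frac{\gamma_1}{1-\gamma_1},\qquad \Lambda_{\rm sum}=\chi_1+m+\frac1a,\qquad \Lambda_{\max}=\chi_1+\max\Big\{m,\frac1a\Big\}.$$

The closest earlier results are the composition rules for averaged mappings [9] and their extension to conically averaged mappings by Giselsson and Moursi [10] and by Bartz, Dao and Phan [11]. In these rules the contributions of the factors add up. They lead to the step bound $2\alpha\Lambda/(\Lambda-1)$ with $\Lambda=\Lambda_{\rm sum}$, which is always less than $4\alpha$.

Our main result, Theorem 2.1, replaces $\Lambda_{\rm sum}$ by $\Lambda_{\max}$ for bifunctions of potential type. Thus up to $1/a$ proximal mappings can be placed between the forward step and the $W$-mapping without any loss in the step bound. For $m=1$ the bound tends to infinity as $a\to1$ and $\gamma_1\to0$. Theorem 2.3 shows that both bounds are best possible; we do not decide what happens when the step equals the bound. Theorem 2.4 shows that, for $m=1$, the improvement characterizes bifunctions of potential type.

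Long steps have been studied when there is one proximal mapping and no $W$-mapping. If $A$ is a gradient, Salzo [12] allows long steps compensated by relaxation. Gap functions serve as Lyapunov functions for projected dynamical systems in [13, 14]. Abbas and Attouch [15, Remark 4.3] asked whether the proximal flow of an inverse-strongly monotone mapping converges for every step; this is the case $m=1$ of Theorem 3.4.

The additional difficulty in (1.1) is that the proximal mappings are separated from the relaxation by other nonlinear mappings. We handle it by applying the basic energy identity to an extrapolation of two consecutive states. This device is inspired by the multiplier method of control theory [16, 17], but no result of that theory is needed.

We use standard facts on monotone operators from [18], together with three lemmas.

**Lemma 1.1** *For $r,\tilde r>0$ and $z\in H$, we have $\|T_{\tilde r}z-T_rz\|\le\frac{|\tilde r-r|}{r}\|z-T_rz\|$.*

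This follows from the resolvent identity $T_rz=T_{\tilde r}\big(\frac{\tilde r}{r}z+(1-\frac{\tilde r}r)T_rz\big)$.

**Lemma 1.2** *Let $p\in\bigcap_i\operatorname{Fix}(S_i)$. Then $Wx=\lim_nW_nx$ exists for $x\in C$, and $\operatorname{Fix}(W)=\bigcap_i\operatorname{Fix}(S_i)$. Moreover, $\|Wx-W_nx\|\le2l^n\|x-p\|$, and each $V\in\{W,W_1,W_2,\dots\}$ satisfies*
$$\|Vx-Vy\|^2\le\|x-y\|^2-\chi_1^{-1}\|(x-Vx)-(y-Vy)\|^2.\tag{1.2}$$

The first assertion is proved in [8]. For $k>n$ we have $\|W_kx-W_nx\|\le l^n\|U_{k,n+1}x-x\|\le2l^n\|x-p\|$, which gives the estimate. Inequality (1.2) holds for $W_n$ because $S_1U_{n,2}$ is nonexpansive, and it passes to the limit.

**Lemma 1.3** *Let $s_n,\delta_n,\nu\ge0$ and $t_n\in[0,1]$, with $\sum t_n=\infty$ and $\sum\delta_n<\infty$. If $s_{n+1}\le(1-t_n)s_n+t_n\nu+\delta_n$ for all large $n$, then $\limsup_n s_n\le\nu$.*

This is the lemma of Liu [19], applied to $\max\{s_n-\nu,0\}$.

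## 2 Main results

**Theorem 2.1** *Assume* (H), *and let $F_1,\dots,F_m$ be of potential type. Suppose that*

- (a) $0<a\le\beta_n\le b<1$ *and* $0<c\le r_n\le d<2\alpha\Lambda_{\max}/(\Lambda_{\max}-1)$;
- (b) $\alpha_n\in[0,1]$, $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (c) $r_{n+1}-r_n\to0$.

*Then the sequence* (1.1) *converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

*Proof* **Step 1. Normalization and notation.** Translate so that $p=0$. Then
$$\langle f(0),z\rangle\le0,\qquad z\in\Omega.\tag{2.1}$$
Write $B_j=B_{F_j}$. Replacing $A$ by $A-A0$ and $B_1$ by $B_1+A0$ changes neither (1.1) nor $\Omega$. We may therefore assume that $A0=0$, that $0\in B_j0$, and that $B_j=\partial h_j$ with $h_j\ge h_j(0)=0$.

Restriction (a) says that $1-2\alpha/d<1/\Lambda_{\max}$. Hence we can choose $0<\beta<\min\{a,1/m\}$ and $\chi>\chi_1$ such that
$$\rho:=\frac1{\chi+1/\beta}>1-\frac{2\alpha}d .$$
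Put $\theta=1+\beta\chi>1$ and $\mu=m\beta<1$. Note that $\rho\theta=\beta$. The letter $K$ denotes positive constants which depend only on the fixed data and may change from line to line.

For an arbitrary $u=(x,z_0,\dots,z_{m+1})\in H^{m+3}$, define the linear expressions
$$e_0=x-z_0,\qquad e_j=z_{j-1}-z_j\quad(1\le j\le m+1),\qquad e=\sum_{j=1}^me_j,$$
$$v=z_{m+1}-x=-\sum_{j=0}^{m+1}e_j,\qquad X=x+\theta v,\qquad s=X-z_m=(\theta-1)v-e_{m+1}.$$
Define also the quadratic forms
$$|u|^2=\sum_{j=0}^{m+1}\|e_j\|^2,\qquad P(u)=\rho\sum_{j=1}^m(j-1)\|e_j\|^2+\frac{\rho}{\theta-1}\|s\|^2,$$
$$R(u)=\|x\|^2-\|z_{m+1}\|^2+\rho\|e_0\|^2-\mu\sum_{j=1}^m\|e_j\|^2-\chi^{-1}\|e_{m+1}\|^2,$$
$$\sigma_j(u)=2\langle e_j,z_j\rangle\quad(1\le j\le m),\qquad\sigma_{m+1}(u)=\|z_m\|^2-\|z_{m+1}\|^2-\chi_1^{-1}\|e_{m+1}\|^2 .$$
Since $z_{m+1}=x+v$, we have
$$2\langle x,v\rangle+(1-\beta)\|v\|^2+R(u)=\rho\|e_0\|^2-\mu\sum_{j=1}^m\|e_j\|^2-\chi^{-1}\|e_{m+1}\|^2-\beta\|v\|^2.\tag{2.2}$$
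Expanding with $z_m-x=v+e_{m+1}$ gives
$$\beta\|v\|^2+\chi^{-1}\|e_{m+1}\|^2=\rho\|z_m-x\|^2+\frac\rho{\theta-1}\|s\|^2 .$$
Also $-e_0=e+(z_m-x)$. So (2.2) becomes
$$2\langle x,v\rangle+(1-\beta)\|v\|^2+R(u)=\rho\Big[\|e\|^2+2\langle e,z_m-x\rangle-m\theta\sum_{j=1}^m\|e_j\|^2-\frac{\|s\|^2}{\theta-1}\Big].\tag{2.3}$$
This identity holds on all of $H^{m+3}$.

For $x\in C$ and $r\in[c,d]$, the *state* $u(x,r)$ is the vector with
$$z_0=x-rAx,\qquad z_j=T^j_rz_{j-1}\quad(1\le j\le m),\qquad z_{m+1}=Wz_m.$$
Call $u$ *admissible* if it is a scalar multiple of the difference of two states with the same $r$. Every state is admissible, because $u(0,r)=0$.

Let $u$ be admissible. By the monotonicity of the $B_j$ and by (1.2), all $\sigma_j(u)$ are nonnegative. Furthermore,
$$\|x\|^2-\|z_0\|^2\ge\Big(\frac{2\alpha}d-1\Big)\|e_0\|^2,\qquad\|z_{j-1}\|^2-\|z_j\|^2=\|e_j\|^2+\sigma_j(u)\quad(1\le j\le m).$$
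Adding these relations and the definition of $\sigma_{m+1}$, we obtain
$$R(u)\ge\varepsilon|u|^2+\sum_{j=1}^{m+1}\sigma_j(u),\tag{2.4}$$
where $\varepsilon=\min\{\rho-1+2\alpha/d,\ 1-\mu,\ \chi_1^{-1}-\chi^{-1}\}\in(0,1)$.

**Step 2. The energy.** For $u=u(x,r)$, put
$$G(x,r)=r\sum_{j=1}^mh_j(z_j),\qquad N(x,r)=|u|^2+G(x,r),$$
$$E(x,r)=\|X\|^2+\theta R(u)+\theta P(u)-2\beta G(x,r).$$
Since $e_j\in r\partial h_j(z_j)$, we have $0\le 2rh_j(z_j)\le\sigma_j(u)$. Thus (2.4) gives
$$2G(x,r)\le R(u),\qquad R(u)-\sigma_{m+1}(u)\ge\varepsilon N(x,r).\tag{2.5}$$
We claim that, for $r,\tilde r\in[c,d]$,
$$\|x\|^2\le KE(x,r),\qquad\big|E(x,r)-\|x\|^2\big|\le KN(x,r),\tag{2.6}$$
$$|E(x,\tilde r)-E(x,r)|\le K|\tilde r-r|\,N(x,r).\tag{2.7}$$

By (2.4) and (2.5), $E\ge\|X\|^2+(\theta-\beta)\varepsilon|u|^2$. Since $\|x-X\|\le K|u|$, the first inequality in (2.6) follows. By (2.2), the expression
$$E-\|x\|^2+2\beta G=\theta\big(2\langle x,v\rangle+R(u)\big)+\theta^2\|v\|^2+\theta P(u)\tag{2.8}$$
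is a fixed bounded quadratic form in $e_0,\dots,e_{m+1}$ alone. This gives the second inequality.

Let $\tilde u=u(x,\tilde r)$. Lemma 1.1 and induction on $j$ give $\|\tilde z_j-z_j\|\le K|\tilde r-r||u|$ for all $j$. Hence $|\tilde u|\le K|u|$, and the form (2.8) changes by at most $K|\tilde r-r||u|^2$. The subgradient inequalities
$$\frac1r\langle e_j,\tilde z_j-z_j\rangle\le h_j(\tilde z_j)-h_j(z_j)\le\frac1{\tilde r}\langle\tilde e_j,\tilde z_j-z_j\rangle\tag{2.9}$$
show that $G$ changes by at most $K|\tilde r-r|N(x,r)$. This proves (2.7).

**Step 3. Decrease of the energy.** Let $u=u(x,r)$, $0<\lambda\le1-\beta$ and $\xi\in H$, and suppose that $x^+=x+\lambda(v+\xi)\in C$. We show that
$$E(x^+,r)-E(x,r)\le\lambda\big[-R(u)+2\langle\xi,x\rangle+K\|\xi\|(|u|+\|\xi\|)\big],\tag{2.10}$$
with $K$ independent of $\lambda$.

Put
$$u^+=u(x^+,r),\qquad u'=\frac{u^+-u}\lambda,\qquad\hat u=u+\theta u'.$$
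Primes and hats on the linear expressions of Step 1 denote their values at $u'$ and $\hat u$. The vector $u'$ is admissible, but $\hat u$ need not be. For a function $Q$ of the state, write $DQ=(Q(u^+)-Q(u))/\lambda$. Every quadratic form $Q$ satisfies
$$Q(\hat u)=Q(u)+\theta\,DQ+\theta(\theta-\lambda)Q(u').\tag{2.11}$$

We apply (2.3) to $\hat u$. Since $x'=v+\xi$,
$$\hat x=X+\theta\xi,\qquad\hat z_m-\hat x=\theta z_m'-s-\theta\xi .$$
In the following sums all indices lie between $1$ and $m$. For each such $j$ we have $\theta z_m'=\theta z_j'-\sum_{k>j}(\hat e_k-e_k)$. Therefore
$$\begin{aligned}\|\hat e\|^2+2\langle\hat e,\theta z_m'\rangle&=2\theta\sum_j\langle\hat e_j,z_j'\rangle+\sum_j\|\hat e_j\|^2+2\sum_{j<k}\langle\hat e_j,e_k\rangle\\&\le2\theta\sum_j\langle\hat e_j,z_j'\rangle+\sum_j(m-j+1)\|\hat e_j\|^2+\sum_j(j-1)\|e_j\|^2 .\end{aligned}$$
Also
$$-2\langle\hat e,s\rangle\le m(\theta-1)\sum_j\|\hat e_j\|^2+\frac{\|s\|^2}{\theta-1}.$$
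When we insert these estimates into the bracket in (2.3), the coefficient of $\|\hat e_j\|^2$ becomes
$$(m-j+1)+m(\theta-1)-m\theta=-(j-1).$$
It follows that
$$2\langle\hat x,\hat v\rangle+(1-\beta)\|\hat v\|^2\le-R(\hat u)+P(u)-P(\hat u)+2\beta\sum_j\langle\hat e_j,z_j'\rangle-2\beta\langle\hat e,\xi\rangle.\tag{2.12}$$

We now use the functions $h_j$. The subgradient inequality gives $\sum_j\langle e_j,z_j'\rangle\le DG$. Together with (2.4) for $u'$, this yields
$$2\sum_j\langle\hat e_j,z_j'\rangle=2\sum_j\langle e_j,z_j'\rangle+\theta\sum_j\sigma_j(u')\le2\,DG+\theta R(u').$$
Apply (2.11) to $R$ and $P$ in (2.12). Since $P(u')\ge0$, $R(u')\ge0$ and $\lambda\le1-\beta$, we obtain
$$2\langle\hat x,\hat v\rangle+\lambda\|\hat v\|^2+D(\theta R+\theta P-2\beta G)\le-R(u)-\theta(\theta-1)R(u')-2\beta\langle\hat e,\xi\rangle.$$
On the other hand, $X'=\hat v+\xi$, so that
$$D\|X\|^2=2\langle\hat x,\hat v\rangle+\lambda\|\hat v\|^2+2\langle X,\xi\rangle-2(\theta-\lambda)\langle\hat v,\xi\rangle+\lambda\|\xi\|^2 .$$
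We have $\|\hat v\|+\|\hat e\|+\|X-x\|\le K(|u|+|u'|)$. The last two displays and (2.4) therefore give
$$DE\le-R(u)-\theta(\theta-1)\varepsilon|u'|^2+2\langle\xi,x\rangle+K\|\xi\|\big(|u|+|u'|+\|\xi\|\big).$$
Young's inequality absorbs the term $K\|\xi\||u'|$, and (2.10) follows.

**Step 4. The viscosity term.** For $n\ge2$, put
$$u_n=u(x_n,r_n),\qquad N_n=N(x_n,r_n),\qquad E_n=E(x_n,r_{n-1}),\qquad\lambda_n=1-\beta_n,$$
$$q_n=\alpha_nf(W_nx_n)+(1-\alpha_n)y_n,\qquad\xi_n=W_nq_n-Wy_n,\qquad\eta_n=(\alpha_n+l^n)(1+\|x_n\|).$$
In the state $u_n$ we have $z_m=y_n$, and (1.1) reads $x_{n+1}=x_n+\lambda_n(v+\xi_n)$. Since $\|y_n\|\le(1+d/\alpha)\|x_n\|$ and $\|W_nx_n\|\le\|x_n\|$, Lemma 1.2 gives
$$\|q_n-y_n\|+\|\xi_n\|\le K\eta_n.$$
In particular, $q_n-W_nq_n$ differs from $e_{m+1}=y_n-Wy_n$ by at most $K\eta_n$. Using $\|x_n-Wy_n\|\le K|u_n|$ and (1.2), we find that
$$\begin{aligned}2\langle\xi_n,x_n\rangle&\le\|W_nq_n\|^2-\|Wy_n\|^2+K\eta_n|u_n|\\&\le\|q_n\|^2-\chi_1^{-1}\|e_{m+1}\|^2-\|Wy_n\|^2+K\eta_n|u_n|\\&=\|q_n\|^2-\|y_n\|^2+\sigma_{m+1}(u_n)+K\eta_n|u_n|.\end{aligned}$$
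Since $\|x_n-y_n\|\le K|u_n|$, we also have
$$\begin{aligned}\|q_n\|^2-\|y_n\|^2&\le2\alpha_n\langle f(W_nx_n)-x_n,x_n\rangle+K\eta_n(|u_n|+\eta_n)\\&\le2\alpha_n\big[\langle f(0),x_n\rangle-(1-\kappa)\|x_n\|^2\big]+K\eta_n(|u_n|+\eta_n).\end{aligned}$$
Insert these estimates into (2.10). By (2.5), (2.7) and Young's inequality,
$$E_{n+1}\le E_n-\Big(\frac{\varepsilon\lambda_n}2-K|r_n-r_{n-1}|\Big)N_n+2\lambda_n\alpha_n\big[\langle f(0),x_n\rangle-(1-\kappa)\|x_n\|^2\big]+K\eta_n^2 .$$
By (2.6) and (2.7), $E_n-KN_n\le\|x_n\|^2\le KE_n$. Put $\varepsilon_1=\varepsilon(1-b)/4$. Since $\alpha_n\to0$ and (c) holds, for all large $n$ we have
$$E_{n+1}\le E_n-\varepsilon_1N_n+2\lambda_n\alpha_n\big[\langle f(0),x_n\rangle-(1-\kappa)E_n\big]+K(\alpha_n^2+l^{2n})(1+E_n).\tag{2.13}$$

**Step 5. Weak cluster points.** Suppose that $x_n\rightharpoonup z$ and $|u_n|\to0$ along a subsequence. We show that $z\in\Omega$. Along this subsequence $Ax_n\to0$, so
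$$\alpha\|Ax_n-Az\|^2\le\langle Ax_n-Az,x_n-z\rangle\to0,$$
and hence $Az=0$. Each component $z_j$ of $u_n$ converges weakly to $z$. For $1\le j\le m$, the vector $e_j/r_n\in B_jz_j$ converges strongly to $0$, so $0\in B_jz$ by maximal monotonicity. The demiclosedness of $I-W$ gives $Wz=z$. Thus $z\in\Omega$.

**Step 6. Convergence.** Put $t_n=(1-\kappa)\lambda_n\alpha_n$, so that $t_n\to0$ and $\sum t_n=\infty$. By (2.6), $\langle f(0),x_n\rangle\le\frac14(1-\kappa)E_n+K$. Hence (2.13) gives, for some $K_0\ge1$ and all large $n$,
$$E_{n+1}\le(1-t_n)E_n+K_0t_n+K_0l^{2n}(1+E_n).$$
Thus $\max\{E_{n+1},K_0\}\le(1+2K_0l^{2n})\max\{E_n,K_0\}$. So $\{E_n\}$ and $\{x_n\}$ are bounded.

Let $\nu>0$. For all large $n$,
$$2\lambda_n\alpha_n\langle f(0),x_n\rangle-\varepsilon_1N_n\le2\lambda_n\alpha_n\nu .$$
Otherwise there would be a subsequence along which $\langle f(0),x_n\rangle>\nu$ and $N_n\to0$. By Step 5, a weak cluster point of this subsequence would contradict (2.1). Consequently, for all large $n$,
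$$E_{n+1}\le(1-2t_n)E_n+2t_n\frac{2\nu}{1-\kappa}+Kl^{2n}.$$
Since $\nu$ is arbitrary, Lemma 1.3 gives $E_n\to0$. By (2.6), $x_n\to0=p$. □

For comparison, we record the bound for general bifunctions. Its key inequality is the usual composition rule for conically averaged mappings; see [10, 11].

**Theorem 2.2** *Assume* (H) *and* (b), *and assume* (a) *with $\Lambda_{\rm sum}$ in place of $\Lambda_{\max}$. Then the sequence* (1.1) *converges strongly to $p=P_\Omega f(p)$.*

*Proof* Normalize $p$, $A$ and $B_1$ as in Step 1. Take $\beta=a$, and choose $\chi>\chi_1$ and $\mu\in(0,1)$ such that
$$\rho:=(\chi+m/\mu+1/a)^{-1}>1-2\alpha/d.$$
Define $R$ with these constants. Then (2.2) and (2.4) remain true. Since $-e_0=v+e_1+\dots+e_{m+1}$, the Cauchy–Schwarz inequality shows that the right side of (2.2) is nonpositive. Hence (2.10) holds with $E(x,r)=\|x\|^2$. With $G=0$ and $N=|u|^2$, the estimates (2.5)–(2.7) hold as well. Steps 4–6 now apply. Restriction (c) is not needed, because $E$ does not depend on $r$. □

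Next we show that neither bound can be increased.

**Theorem 2.3** *Fix $m\ge1$, $a\in(0,1)$, $\alpha>0$ and the weights $\gamma_i$. Let $\Lambda$ be $\Lambda_{\max}$ or $\Lambda_{\rm sum}$, and let $r>2\alpha\Lambda/(\Lambda-1)$. There are data satisfying* (H), *with $C=H=\mathbb R^2$ and $f=0$, and a point $x_1$ with the following property. If $\beta_n=a$, $r_n=r$ and* (b) *holds, then the sequence* (1.1) *satisfies $\|x_n\|\to\infty$. When $\Lambda=\Lambda_{\max}$, all the $F_j$ can be taken to be zero.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$ and put $\rho_r=1-2\alpha/r$, so that $\rho_r\Lambda>1$. For $\tau>0$, the circle $\{1-\tau+\tau\zeta:|\zeta|=1\}$ has the equation $|w|^2=1-\frac{1-\tau}\tau|1-w|^2$. Let $w_\tau(t)$ be its point near $1$ with small argument $t$. Then
$$|w_\tau(t)|^2=1-\frac{1-\tau}\tau t^2+o(t^2).$$

Write $\Lambda=\chi_1+k+g$, where $(k,g)$ is $(0,1/a)$ or $(m,0)$ if $\Lambda=\Lambda_{\max}$, and $(k,g)=(m,1/a)$ if $\Lambda=\Lambda_{\rm sum}$. Let $t>0$ be small.

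Choose $A=(1-\zeta)/(2\alpha)$ with $|\zeta|=1$ such that $I-rA$ is multiplication by $w_{r/(2\alpha)}(-\Lambda t)$. This $A$ is $\alpha$-inverse-strongly monotone. Let $S_i=I$ for $i\ge2$, and let $S_1$ be the rotation for which every $W_n$ is multiplication by $w_{\gamma_1}(\chi_1t)$. Choose the bifunctions as follows.

- If $(k,g)=(0,1/a)$, take $C_j=\mathbb C$ and $F_j=0$. Then $T_r^j=I$.
- If $(k,g)=(m,0)$, take $C_j=\mathbb Re^{i(j-\Lambda)t}$ and $F_j=0$. On the line $\mathbb Re^{i(j-1-\Lambda)t}$, the projection $T_r^j$ acts as multiplication by $e^{it}\cos t$.
- If $(k,g)=(m,1/a)$, take $C_j=\mathbb C$ and $F_j(x,y)=-\frac{\tan t}r\langle ix,y-x\rangle$. Then $T_r^j$ is multiplication by $e^{it}\cos t$.

In each case $\Omega=\{0\}$. Put
$$M=w_{\gamma_1}(\chi_1t)\,(e^{it}\cos t)^k\,w_{r/(2\alpha)}(-\Lambda t).$$
The argument of $M$ is $-gt$. With $x_1=1$ we obtain
$$x_{n+1}=\big(a+(1-a)(1-\alpha_n)M\big)x_n .$$
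In the second case this uses that $M$ is real, so that all $x_n$ are real. None of the factors vanishes, since $\operatorname{Re}M>0$. Because $ag^2=g$,
$$\begin{aligned}|a+(1-a)M|^2&=a+(1-a)|M|^2-a(1-a)|1-M|^2\\&=1+(1-a)\big(\rho_r\Lambda^2-\chi_1-k-g\big)t^2+o(t^2)\\&=1+(1-a)\Lambda(\rho_r\Lambda-1)t^2+o(t^2).\end{aligned}$$
This exceeds $1$ for small $t$. Since $\alpha_n\to0$, we conclude that $|x_n|\to\infty$. □

Finally, when $m=1$, no further bifunction can be admitted in Theorem 2.1.

**Theorem 2.4** *Let $F:C\times C\to\mathbb R$ satisfy* (A1)–(A4), *and take $m=1$, $C_1=C$ and $F_1=F$. The sequence* (1.1) *converges strongly for every $x_1\in C$ and every choice of the remaining data satisfying* (H) *and* (a)–(c) *if and only if $F$ is of potential type.*

*Proof* Sufficiency is Theorem 2.1. Suppose that $F$ is not of potential type.

First we find a point where the resolvent has a nonsymmetric derivative. For $z\in H$ and a linear map $V:\mathbb R^2\to H$, the Lipschitz map $y(t)=T_1(z+Vt)$ is differentiable almost everywhere [20, Chapter 6]. Suppose that, for all $z$ and $V$, the derivative of $V^*y$ were symmetric almost everywhere. By mollification and Green's formula, the integral of $T_1$ around every triangle would vanish. Then $T_1$ would be a gradient, and by monotonicity the gradient of a convex function. A nonexpansive gradient of a convex function is a proximal mapping [21], which contradicts our assumption.

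We may therefore choose $z$ and $V$ such that $y$ has a derivative $L$ at $0$ and $V^*L$ is not symmetric. Put $p=y(0)$, $M=V-L$ and $g(t)=z+Vt-y(t)\in B_Fy(t)$. Then
$$y(t)=p+Lt+o(|t|),\qquad g(t)=g(0)+Mt+o(|t|).$$
Identifying $\mathbb R^2$ with $\mathbb C$, write $L^*Mt=\Sigma t+\nu it$ with $\Sigma$ symmetric and $\nu\ne0$. By monotonicity, $\Sigma$ is positive semidefinite.

A linear change of the variable $t$ with determinant $\pm1$ preserves $|\nu|$ and lets us choose the sign of $\nu$. It can also make $\Sigma$ scalar if $\Sigma$ is invertible, and arbitrarily small otherwise. So we may assume that $\nu>0$ and $|\langle\Sigma(it),t\rangle|\le\frac\nu2|t|^2$. For a fixed large $\omega$ and all $t\neq0$,
$$-\langle M((1+i\omega)t),Lt\rangle\ge(\omega\nu/2-\|\Sigma\|)|t|^2>0 .$$

For $\phi\in\mathbb C$, put $A_\phi t=r^{-1}L((1-\phi)t)-M(\phi t)$. Choose $r$ large and then $\alpha\in(0,r]$ small, so that
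$$\langle A_\phi t,Lt\rangle>\alpha\|A_\phi t\|^2,\qquad t\ne0,\tag{2.14}$$
holds for $\phi=1+i\omega$. By compactness of the unit circle, it holds for all nearby $\phi$. For an integer $k\ge2$, set
$$\zeta=e^{2\pi i/k},\qquad\lambda=\frac{2\pi}{\omega k},\qquad\phi=1+\frac{\zeta-1}\lambda .$$
Fix $k$ so large that (2.14) holds for this $\phi$, that $\lambda<1$, and that $\lambda r<2\alpha$.

Next we construct a periodic orbit. For $\eta>0$, put $\bar y_n=y(\eta\phi\zeta^n)$ and $\bar g_n=g(\eta\phi\zeta^n)$. Let $\{\bar x_n\}$ be the $k$-periodic solution of $\bar x_{n+1}=(1-\lambda)\bar x_n+\lambda\bar y_n$. Each $\bar x_n$ is a convex combination of $\bar y_1,\dots,\bar y_k$, and so lies in $C$. Put $\bar a_n=(\bar x_n-\bar y_n)/r-\bar g_n$. Since $1-\lambda+\lambda\phi=\zeta$, as $\eta\to0$ we have
$$\bar x_n=p+\eta L\zeta^n+o(\eta),\qquad\bar a_n=-g(0)+\eta A_\phi\zeta^n+o(\eta).$$
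By (2.14), for small $\eta$ any two of the $k+1$ pairs $(p,-g(0))$, $(\bar x_1,\bar a_1),\dots,(\bar x_k,\bar a_k)$ satisfy the inequality of $\alpha$-inverse-strong monotonicity strictly. In particular, their first entries are distinct.

Define $Ap=-g(0)$, and
$$Ax=\bar a_n+\frac{x-\bar x_n}r\qquad\text{if }\|x-\bar x_n\|\le\delta.$$
For small $\delta>0$, this mapping is well defined and $\alpha$-inverse-strongly monotone. Within one ball this follows from $\alpha\le r$, and for other pairs of points it follows from the strict inequalities. Kirszbraun's theorem [20, Chapter 1], applied to $I-2\alpha A$, extends $A$ to $H$ with the same constant. We have $p\in EP(F,A)$, and on the ball around $\bar x_n$,
$$T_r(x-rAx)=T_r(\bar y_n+r\bar g_n)=\bar y_n.$$

Take $S_i=I$, $f\equiv p$, $\beta_n=1-\lambda$ and $r_n=r$. Since $\lambda r<2\alpha$, restriction (a) holds if $\gamma_1$ is small. Choose $\{\alpha_n\}$ satisfying (b) with $\alpha_n\max_j\|p-\bar y_j\|\le\delta$, and let $x_1=\bar x_1$. By induction, $\|x_n-\bar x_n\|\le\delta$ and
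$$\|x_{n+1}-\bar x_{n+1}\|\le(1-\lambda)\|x_n-\bar x_n\|+\lambda\alpha_n\|p-\bar y_n\|.$$
Hence $x_n-\bar x_n\to0$, and $\{x_n\}$ has $k$ distinct strong cluster points. □

## 3 Applications

We first specialize Theorem 2.1 to the algorithm of [1] for a mixed variational inequality. The choice $h=0$ gives the classical variational inequality, with $y_n=P_C(x_n-r_nAx_n)$.

**Theorem 3.1** *Let $h:C\to\mathbb R$ be convex and lower semicontinuous. Assume* (H) *with $m=1$, $C_1=C$ and $F_1(x,y)=h(y)-h(x)$. Suppose that* (b) *and* (c) *hold, that $0<a\le\beta_n\le b<1$, and that*
$$0<c\le r_n\le d<2\alpha\,\frac{1-\gamma_1+a\gamma_1}{(1-a)(1-\gamma_1)+a\gamma_1}.$$
*Then the sequence* (1.1) *converges strongly to $p=P_\Omega f(p)$. The bound on $d$ cannot be increased, even for $h=0$.*

*Proof* Here $\Lambda_{\max}=\chi_1+1/a$. Apply Theorem 2.1, and use the first case in the proof of Theorem 2.3. □

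For example, let $a=9/10$ and $\gamma_1=1/10$. The bound on the steps is $2\alpha$ in [1], $40\alpha/11$ in Theorem 2.2, and $11\alpha$ in Theorem 3.1.

Without the viscosity term, the same range gives weak convergence.

**Theorem 3.2** *Assume* (H), (a) *and* (c), *let the $F_j$ be of potential type, and let $\alpha_n=0$. Then the sequence* (1.1) *converges weakly to a point of $\Omega$.*

*Proof* Property (2.1) and the divergence of $\sum\alpha_n$ were used only in Step 6. We may therefore carry out the rest of Steps 1–5 with any $p\in\Omega$ as the origin. Inequality (2.13) becomes
$$E_{n+1}\le E_n-\varepsilon_1N_n+Kl^{2n}(1+E_n).$$
Hence $\{E_n\}$ converges and $\sum N_n<\infty$. By (2.6) and (2.7), $\lim_n\|x_n-p\|$ exists. By Step 5, all weak cluster points lie in $\Omega$. Opial's lemma completes the proof. □

The next corollary concerns a variational inequality with additional convex constraints.

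**Corollary 3.3** *Let $A:H\to H$ be $\alpha$-inverse-strongly monotone and let $C_1,\dots,C_m\subset H$ be closed convex sets. Suppose that the set $\Omega$ of points $z\in\bigcap_jC_j$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C_1$ is nonempty. If $0<\lambda<1$, $r>0$ and*
$$r\max\{\lambda,\,1-1/m\}<2\alpha,$$
*then every sequence $x_{n+1}=(1-\lambda)x_n+\lambda P_{C_m}\cdots P_{C_1}(x_n-rAx_n)$ converges weakly to a point of $\Omega$.*

*Proof* Apply Theorem 3.2 with $C=H$, $F_j=0$, $S_i=I$, $\beta_n=1-\lambda$ and $\gamma_1$ sufficiently small. □

We end with the corresponding flow. For $m=1$ there is no restriction on $r$, which is the situation of [15, Remark 4.3].

**Theorem 3.4** *Let $A:H\to H$ be $\alpha$-inverse-strongly monotone and let $h_1,\dots,h_m$ be proper lower semicontinuous convex functions on $H$. Suppose that*
$$\Omega=\{z:-Az\in\partial h_1(z),\ 0\in\partial h_j(z)\text{ for }2\le j\le m\}\ne\emptyset.$$
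*If $r>0$ and $(m-1)r<2m\alpha$, then every solution on $[0,\infty)$ of*
$$\dot x=\operatorname{prox}_{rh_m}\cdots\operatorname{prox}_{rh_1}(x-rAx)-x$$
*converges weakly to a point of $\Omega$.*

*Proof* Take $C=H$, $S_i=I$ and $c=d=r$. Choose $a$ close to $1$ and $\gamma_1$ small, so that $1-2\alpha/r<1/\Lambda_{\max}$. Steps 1–3 and 5 use the bifunctions only through the operators $\partial h_j$, so they apply here with any $p\in\Omega$ as the origin.

The function $E(\cdot,r)$ is continuous, by the subgradient inequalities used in (2.9). Apply (2.10) with $x=x(t)$ and $x^+=x(t+\lambda)$, and let $\lambda\downarrow0$. Then $\xi\to0$, so the upper right derivative of $E(x(t),r)$ is at most $-R(u(x(t),r))$. Hence $E(x(t),r)$ converges, the trajectory is bounded, and $R(u(x(t),r))$ is integrable.

This last function is uniformly continuous, since $u(x(t),r)$ is bounded and Lipschitz in $t$. It therefore tends to $0$. By (2.5) and (2.6), $\lim_t\|x(t)-p\|$ exists. Step 5 and Opial's lemma give the conclusion. □
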